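# The Price of Faithfulness in Gradient-based Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based samplers for energy-based text models are meant to beat Gibbs sampling by learning about all $N$ positions from one backward pass. However, a text distribution does not determine the gradients of the network that computes it, so it is unclear what those gradients are worth. We study this question for networks with bounded per-token gradients whose distribution over texts satisfies a Dobrushin condition. Samplers that evaluate the network only at texts need nearly $N$ passes in the worst case, as Gibbs sampling does. By evaluating between word embeddings, we show that polylogarithmically many passes give a sample that is correct up to a small fraction of its tokens, and that $N^{3/4+o(1)}$ passes give one that is correct in total variation. Neither result assumes a bound on second derivatives. When the energies of texts lie on a grid, we construct a faithful Markov chain that mixes in $\tilde O(\sqrt N)$ passes. We prove that this is optimal up to logarithms, even for smooth, strongly convex energies.

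## 1 Introduction

Controlled text generation can be posed as sampling from an energy that combines a language model with constraints. Because this energy is differentiable in the word embeddings, several samplers use its gradient to edit many words at once (Qin et al., 2022; Kumar et al., 2022; Amini et al., 2023). Du et al. (2023) showed that these methods converge to the wrong distribution, and replaced them with *faithful* samplers, whose limit is the target. Their work leaves open how fast a faithful sampler can be.

The obstacle appears in their own critique. Gradients at word embeddings do not determine the energies of texts, and the behavior of the network between embeddings may be unrelated to the target. Assuming that gradients approximate energy differences would assume this obstacle away. We therefore ask: if we know only that the text distribution is well behaved and that the gradients are bounded, how many evaluations of the network does a sample cost?

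In this work, we show that the answer depends on where the network is evaluated and on how accuracy is measured. Table 1 summarizes the results. For *graded* energies, such as those that count violated constraints, we determine the whole trade-off between cost and accuracy. Gradients buy a quadratic speedup in mixing time and no more. For general energies we prove a polynomial speedup, but do not determine the exponent.

| Accuracy | Evaluation at texts only | Anywhere, graded energy | Anywhere, general energy |
|---|---|---|---|
| Small fraction $\varepsilon\ge N^{-1/2}$ of tokens wrong | $\tilde\Theta(N)$ | $\Omega(1/\varepsilon)$ up to logarithms, and at most $N^{o(1)}/\varepsilon$ | $\tilde O(\varepsilon^{-6})$ |
| Total variation $1/4$ | $\tilde\Theta(N)$ | $\tilde\Theta(\sqrt N)$ | $\tilde\Omega(\sqrt N)$, and at most $N^{3/4+o(1)}$ |

*Table 1: Worst-case number of passes per sample (Theorems 1, 3 and 4).*

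The upper bounds rest on a procedure that converts the gradients of an arbitrary Lipschitz network into estimates of its discrete energy differences (Section 5.2). It learns the differences on a random subset of the positions and uses them to correct the gradients on all positions. This works because the network cannot tell which subset was chosen. Related work and the origins of our tools are discussed in Appendix A.

## 2 Energy-based Models of Text

Let $\mathcal V\subset\mathbb R^d$ be a finite set of word embeddings and $\mathcal X=\mathcal V^N$ the set of texts. The energy $U$ is continuously differentiable on a neighborhood of $\mathrm{conv}(\mathcal V)^N$, and the target is
$$\pi(x)\propto\exp(-U(x)),\qquad x\in\mathcal X.$$
We make two assumptions.

**(A1) Bounded gradients.** For a known $L\ge1$, we have $|\langle\nabla_iU(y),v-v'\rangle|\le L$ for all positions $i$, all $y\in\mathrm{conv}(\mathcal V)^N$ and all $v,v'\in\mathcal V$.

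**(A2) Summable interactions between words.** There is a known symmetric nonnegative matrix $A$, with zero diagonal and row sums at most $a<4$, such that
$$|U(x^{ij})-U(x^i)-U(x^j)+U(x)|\le A_{ij}\qquad(i\ne j).$$
Here $x$ is any text, $x^i$ and $x^j$ result from substituting any words at positions $i$ and $j$ respectively, and $x^{ij}$ makes both substitutions.

Assumption (A2) involves only $\pi$, and it implies Dobrushin's condition (Section 4). Thus (A1) is all that we know about the network away from texts.

We call $U$ **$\gamma$-graded** if $U(x)-U(x')\in\gamma\mathbb Z$ for all texts $x,x'$, where $\gamma\in(0,1]$ is known. Each position then interacts with at most $a/\gamma$ others. The toy Ising language model of Du et al. (2023) is graded and satisfies both assumptions, with $a=3.36$.

Throughout, $N$ is large. Constants may depend on $L$, $a$ and $\gamma$, but not on $|\mathcal V|$ or $d$. A tilde hides powers of logarithms of $N$ and of the accuracy parameter.

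## 3 Text Generation as a Query Problem

### 3.1 Cost and Accuracy

A **pass** returns $U(y)$ and $\nabla U(y)$ exactly at a point $y$ chosen by the sampler. The pass is **hard** if $y$ is a text and **soft** otherwise. Samplers may be randomized and adaptive, and their cost is the maximum number of passes that they make.

Mixing times are defined by the total variation distance $d_{\rm TV}$. We also use a weaker measure. Let $W(\mu,\nu)$ be the minimum expected Hamming distance over couplings of $\mu$ and $\nu$, so that $d_{\rm TV}\le W\le N d_{\rm TV}$. A sampler with output law $\mu$ has **token error** $W(\mu,\pi)/N$. This is the expected fraction of words that must be edited to turn its output into an exact sample.

### 3.2 Limits of Gradient-based Text Samplers

**Samplers with hard passes.** MuCoLa (Kumar et al., 2022), SVS (Amini et al., 2023), and $p$-NCG and GwL (Du et al., 2023) evaluate the network only at texts. So do the samplers of Grathwohl et al. (2021) and R. Zhang et al. (2022).

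**Samplers with soft passes.** COLD (Qin et al., 2022) and the sampler of Li and Zhang (2026) also evaluate it between embeddings.

The following example limits both kinds.

**Example 1 (An energy that hides its preferences).** Let $\mathcal V=\{-1,1\}$, and fix three smooth functions:

- $\phi:\mathbb R\to[-1,1]$, equal to $\mathrm{sign}(t)$ for $|t|\ge1/2$;
- $\psi:\mathbb R\to[0,1]$, the square of a smooth function, equal to $1$ for $|t|\le1/2$ and to $0$ for $|t|\ge3/4$;
- $\chi:\mathbb R\to[0,1]$, equal to $1$ for $t\le1/2$ and to $0$ for $t\ge1$.

For an integer $k\le N$ and a vector $\theta\in\{-1,0,1\}^N$ with $\|\theta\|_1\le2k$, put
$$U_\theta(y)=\frac34\|y\|^2-\frac\gamma2\,\chi\Big(\frac1k\sum_i\psi(y_i)\Big)\sum_i\theta_i\phi(y_i).\tag{1}$$
The target is the product distribution $\pi_\theta(x)\propto e^{\gamma\langle\theta,x\rangle/2}$. The gradient at every text $x$ is $\frac32x$, whatever $\theta$ is. A soft pass can expose some entries of $\theta$, but it exposes nothing if it tries for more than $k$ of them.

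**Theorem 1.** *For every sufficiently small $\gamma>0$ there are $c,\varepsilon_0>0$ such that the following holds. The energies (1) are $\gamma$-graded, satisfy (A1) with $L=4$ and (A2) with $A=0$, and obey $I\preceq\nabla^2U_\theta\preceq2I$ on $\mathbb R^N$. In the worst case over these energies:*

*(a) With hard passes, token error $\varepsilon_0$ and total variation $1/2$ each require $cN/\log N$ passes.*

*(b) With passes anywhere in $\mathbb R^N$, token error $\varepsilon\le\varepsilon_0$ requires $c\min\{1/\varepsilon,\sqrt{N/\log N}\}$ passes, and total variation $1/2$ requires $c\sqrt{N/\log N}$ passes.*

*Proof Idea.* Draw $\theta$ with about $k$ nonzero entries. A pass reveals one integer and at most $k$ entries, of which about $k^2/N$ are nonzero. A good sample must correlate with a constant fraction of all the nonzero entries. See Appendix B. ∎

Part (b) separates discrete from continuous sampling. For $k<N$, the energy (1) is minimized at the origin. Every continuous density with these Hessian bounds and a known minimizer can be sampled to total variation $1/10$ with $N^{o(1)}$ passes (OpenAI, 2026). Restricting such a density to texts raises the cost to a power of $N$.

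## 4 Background: Blocked Gibbs Sampling

A sweep of blocked Gibbs sampling visits the blocks of a partition of the positions in order, and resamples each from its conditional distribution.

If the log-ratio of two distributions has oscillation $\omega$, their total variation distance is at most $\omega/4$. Indeed, along the exponential family joining them, the derivative of any probability is a covariance bounded by $\frac12\cdot\frac\omega2$. Under (A2), changing word $j$ therefore moves the conditional of word $i$ by at most $C_{ij}=A_{ij}/4$. The row sums of $C$ are at most $\rho=a/4<1$, which is the condition of Dobrushin (1970). We use its standard consequence in a form that tolerates errors.

**Lemma 1.** *Assume (A2) and fix any partition. Suppose that, from every text, the update of each block $B$ is within $W$-distance $\eta|B|$ of its conditional distribution. Then after $t$ sweeps from any start, the token error is at most $\rho^t/(1-\rho)+\eta/(1-\rho)^2$.*

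The proof is in Appendix C. Under (A1), a single word can be resampled by rejection with $O(1)$ expected hard passes. Gibbs sampling thus costs $\tilde O(N)$ passes, matching Theorem 1(a).

## 5 Calibrated Gradient-based Text Generation

We first reduce sampling to a nearly affine problem on a cube (Section 5.1). We then show how to learn that problem from gradients (Section 5.2), and derive the samplers (Sections 5.3 and 5.4).

### 5.1 From Texts to Cubes

Let $q=1/(1+e^L)$ and fix $0<\kappa\le2q$. Partition the positions into $\lceil8/\kappa\rceil$ blocks such that
$$\sum_{j\in B}A_{ij}\le\kappa\qquad\text{for every block $B$ and every $i\in B$}.$$
Local search finds such a partition (Lovász, 1966). A position that violates the bound can move to a block where its sum is at most $\kappa/2$, which lowers the total weight within blocks by at least $\kappa/2$.

A **cube move** on a block $B$ of size $n$ proceeds as follows. For each $i\in B$, draw a uniform candidate word and a fair bit $z_i^0$. Name the current word and the candidate $v_i^0,v_i^1$, in the order that makes $v_i^{z_i^0}$ the current word. For $z\in[0,1]^n$, let $F(z)$ be the energy with $(1-z_i)v_i^0+z_iv_i^1$ at each $i\in B$ and all other words unchanged. The ideal move draws a vertex from $\pi_F(z)\propto e^{-F(z)}$ and adopts the corresponding words.

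**Lemma 2.** *Assume (A1) and (A2), and let $\eta\le1/2$. Suppose that, for every cube and every $z^0$, the vertex is drawn from a law within $W$-distance $\eta n$ of $\pi_F$. Then $O(\log\frac1\eta)$ sweeps, with $O(\log\frac1\eta)$ cube moves per block, give token error $O(\eta)$ from any start.*

The proof is in Appendix C. It remains to sample from $\pi_F$. Write
$$D_iF(z)=F(z^{i\leftarrow1})-F(z^{i\leftarrow0}),\qquad\theta_i=D_iF(0).$$
We say that $F$ is **$\kappa$-affine** if $|D_iF(z)-\theta_i|\le\kappa$ for every $i$ and every vertex $z$. Our cubes are $\kappa$-affine and have $|\partial_iF|\le L$. The main task is to learn $\theta$ with far fewer than $n$ passes.

### 5.2 Calibrating the Gradient

In this subsection we rescale so that $|\partial_iF|\le1$. Fix an integer $m\ge2$ and an amplitude $\beta\in(0,\frac12]$. A **probe** with steering vector $w\in[-1,1]^n$ makes $m$ passes:

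1. Draw $\tau$ uniformly from $[0,1]$, and then independent bits $z_i$ with means $\frac12+\tau\beta w_i$.
2. Independently, give each coordinate a uniform color $c_i\in\{1,\dots,m\}$ and a uniform value $\xi_i\in[0,1]$.
3. For each color $c$, let $y^c_i=\xi_i$ if $c_i=c$ and $y^c_i=z_i$ otherwise. Return the vector $g$ with $g_i=\partial_iF(y^{c_i})$.

The mean of $g$ can be far from $\theta$, as in Example 1. It is nevertheless nearly correct *in the direction in which it was steered*.

**Lemma 3.** *If $F$ is $\kappa$-affine, then $|\mathbb E\langle w,g-\theta\rangle|\le\kappa\|w\|_1+2n/(m\beta)$.*

We could therefore improve an estimate of $\theta$ by steering along its error. That error is unknown, but we can compute it on any subset $S$ where $\theta$ is already known. The next lemma shows that progress on a random $S$ carries over to all coordinates.

**Lemma 4.** *Let $S$ contain each coordinate independently with probability $p$. An algorithm that sees $S$ and arbitrary side information makes $R$ probes, with adaptively chosen steering vectors $w_r$. Let $Z$ list the triples $(z,c,\xi)$ of all the probes, together with any further independent randomness. For all functions $\ell_i(Z)\in[0,1]$ and all $\alpha>0$,*
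$$p(1-e^{-\alpha})\,\mathbb E\sum_{i=1}^n\ell_i\le\alpha\,\mathbb E\sum_{i\in S}\ell_i+4\beta^2\sum_r\mathbb E\|w_r\|^2.$$

We obtain $\theta$ on $S$ by recursion, which yields our main technical result.

**Theorem 2.** *Let $n\le N$, and let $F:[0,1]^n\to\mathbb R$ be continuously differentiable and $\kappa$-affine, with $|\partial_iF|\le1$. There are estimators $\hat\theta\in[-1,1]^n$ with the following guarantees.*

*(a) For $0<\lambda\le1/2$ with $\kappa^2\le\lambda$, we have $\mathbb E\|\hat\theta-\theta\|^2=O(\lambda n\log N)$ after $\tilde O(\lambda^{-5/2})$ passes.*

*(b) If $\kappa=0$ and $\theta\in\gamma\mathbb Z^n$, then for $1/N\le\eta\le1$ we have $\mathbb E\,\#\{i:\hat\theta_i\ne\theta_i\}\le\eta n$ after $N^{o(1)}/\eta$ passes.*

*(c) If $\kappa=0$ and $\theta\in\gamma\mathbb Z^n$, then $\hat\theta=\theta$ with probability at least $1-\delta$ after $\tilde O(\sqrt N)\log(2/\delta)$ passes.*

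*Proof Idea.* For (a), we move an average of probes toward the recursive estimate on $S$. By Lemma 3, this acts like projection onto a convex set containing $\theta$, so it barely amplifies the error inherited from the recursion. For (b) and (c), we use boosting to steer toward the coordinates that remain wrong. See Appendix D, which also proves Lemmas 3 and 4. ∎

### 5.3 A Faithful Sampler

For a graded energy, choose a constant $\kappa<\gamma$. The mixed differences within a block are multiples of $\gamma$ of size at most $\kappa$, so they vanish. Hence $F$ is $0$-affine and $\pi_F$ is a product distribution.

Our sampler, **Gibbs with Calibration (GwC)**, implements each cube move in three steps:

1. Compute $\hat\theta$ by Theorem 2(c), without looking at $z^0$.
2. Propose a vertex $z$ with probability proportional to $e^{-\langle\hat\theta,z\rangle}$.
3. Accept it with probability $\min\{1,\exp(F(z^0)-F(z)+\langle\hat\theta,z-z^0\rangle)\}$, and otherwise keep $z^0$.

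In step 1 we clip gradients and estimates to their assumed ranges and enforce the budget of passes. GwC is then defined even when our assumptions fail.

**Theorem 3.** *(a) GwC is faithful for every continuously differentiable energy. If the energy is graded and satisfies (A1) and (A2), then GwC is within total variation $\delta$ of $\pi$ after $\tilde O(\sqrt N)\log(2/\delta)$ passes, from any start.*

*(b) Under the same three conditions, token error $\varepsilon\ge N^{-1/2}$ can be achieved with $N^{o(1)}/\varepsilon$ passes.*

*Proof Idea.* Given the cube, step 3 is a Metropolis–Hastings test for $\pi_F$. When $\hat\theta=\theta$, it always accepts and the move is ideal. See Appendix E. ∎

By Theorem 1(b), part (a) is optimal in $N$ up to logarithms, and part (b) is optimal up to $N^{o(1)}$.

### 5.4 General Energies

Without grading, every word may interact with every other, and $\theta$ can no longer be recovered by rounding. Calibration still beats Gibbs sampling.

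**Theorem 4.** *Assume (A1) and (A2).*

*(a) Token error $\varepsilon$ can be achieved with $\tilde O(\varepsilon^{-6})$ passes.*

*(b) Total variation $1/N$ can be achieved with $N^{3/4+o(1)}$ passes.*

*Proof Idea.* For (a), we sample from the product distribution defined by $\hat\theta$. For (b), we split the cube into about $\kappa^2n$ random groups. That product distribution is accurate enough on each group for rejection sampling. See Appendix E. ∎

Running any faithful chain from the output of (b) preserves the bound and makes the limiting distribution exactly $\pi$.

## 6 Conclusions and Future Work

We showed that bounded gradients suffice to accelerate sampling from weakly dependent text distributions, provided that the network is evaluated between word embeddings. A sample with a small constant token error costs polylogarithmically many passes, whereas a sample accurate in total variation costs a power of $N$. For graded energies that power is $1/2$.

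For general energies, the exponent remains open between $1/2$ and $3/4$. Our algorithms also need the matrix $A$, and their constants grow exponentially in $L$ because the candidate words are uniform. We have not tested them on language models, which need not satisfy (A2). Finally, the lower bounds are worst-case statements, so networks whose gradients track their energy differences may admit faster samplers.

## A Related Works

**Gradient-based Discrete Sampling.** Grathwohl et al. (2021), R. Zhang et al. (2022), Rhodes and Gutmann (2022) and Du et al. (2023) use the gradient as an approximation to single-site energy differences. Gissler et al. (2026) point out that it depends on the chosen extension. They prove contraction bounds using exact differences instead, which take $N+1$ evaluations to compute directly. Li and Zhang (2026) take gradients at continuous intermediate points and prove uniform ergodicity, with a rate exponentially small in the squared diameter of the state space. For known quadratic energies, Gaussian auxiliary variables permit parallel updates (Martens and Sutskever, 2010). We know of no earlier sublinear bound on the number of passes for sampling with arbitrary Lipschitz extensions, nor of a polynomial lower bound for it that covers soft passes on rapidly mixing targets.

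**Query and Parallel Complexity.** Chewi et al. (2023) and OpenAI (2026) study gradient queries for continuous log-concave targets. Liu and Yin (2022), Lee (2023) and Anari et al. (2026) reduce the parallel time needed for discrete targets, whereas we count all evaluations. Rejection sampling of random groups from a product proposal, used in Theorem 4(b), follows Lee (2023).

**Tools.** Probes build on multilinear extensions and integrated gradients (Owen, 1972; Sundararajan et al., 2017), and on the randomized mean value theorem used by J. Zhang et al. (2020). Lemma 4 is an information-based generalization bound in the style of Catoni (2007) and Steinke and Zakynthinou (2020). Our two updates adapt Frank and Wolfe (1956) and logistic boosting (Freund and Schapire, 1997; Friedman et al., 2000). The recursion resembles the repeated halving of Cohen et al. (2015). Lemma 1 is a variant of known results on systematic scan (Dyer et al., 2008), and the counting in Theorem 1(a) is as in coin weighing (Erdős and Rényi, 1963).

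## B Proof of Theorem 1

**Regularity.** Write $r(y)=\sum_i\psi(y_i)$ and $s(y)=\sum_i\theta_i\phi(y_i)$. The Hessian of $\chi(r/k)s$ is
$$\chi\nabla^2s+\frac{\chi'}{k}\big(\nabla r\nabla s^\top+\nabla s\nabla r^\top+s\nabla^2r\big)+\frac{\chi''s}{k^2}\nabla r\nabla r^\top .$$
It vanishes where $r>k$. Elsewhere $\|\nabla r\|^2=O(r)=O(k)$, because $\psi$ is the square of a smooth function. Also $|s|\le2k$ and $\|\nabla s\|^2=O(k)$, while $\nabla^2r$ and $\nabla^2s$ are bounded diagonal matrices.

The Hessian norm and the first partial derivatives of $\chi(r/k)s$ are therefore bounded by absolute constants. For small $\gamma$, this gives $I\preceq\nabla^2U_\theta\preceq2I$, and $|\partial_iU_\theta|\le2$ on $[-1,1]^N$. On texts, $U_\theta(x)=3N/4-\gamma\langle\theta,x\rangle/2$, which is $\gamma$-graded with $A=0$.

**Good samples correlate with $\theta$.** Let $\sqrt{N\log N}\le k\le N$. Draw the $\theta_i$ independently, equal to $+1$ and $-1$ with probability $k/(2N)$ each and to $0$ otherwise. With probability $1-o(1)$, we have $k/2\le\|\theta\|_1\le2k$.

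Put $b=\frac18\tanh(\gamma/2)$. For such a $\theta$ and $X\sim\pi_\theta$, the variable $\langle\theta,X\rangle$ has mean at least $4bk$ and variance at most $2k$. It is thus at least $2bk$ with probability $1-o(1)$.

Let $Y$ be the sampler's output. Suppose that it has total variation at most $1/2$, or token error $\varepsilon\le bk/(4N)$. In both cases there is a coupling under which $X$ and $Y$ differ in at most $bk/2$ positions with probability at least $1/2$. Hence, over both $\theta$ and the sampler,
$$\Pr(\langle\theta,Y\rangle\ge bk)\ge1/3.\tag{2}$$

**Passes reveal little.** Consider a pass at $y$. If $r(y)>k$, the answer does not depend on $\theta$. Otherwise, $Q=\{i:|y_i|\le1/2\}$ has at most $k$ elements. Near $y$, the energy is then determined by the entries $(\theta_i)_{i\in Q}$ and the integer $\sum_{i\notin Q}\theta_i\,\mathrm{sign}(y_i)\in[-N,N]$.

Fix the random seed of a sampler that makes $T$ passes. Fix also one of the $(2N+1)^T$ possible sequences of integers, and use it in place of the true sums. The sampler becomes a decision tree that reads at most $Tk$ entries of $\theta$ and outputs some text $Y'$. If the answers are inconsistent, it may output anything.

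The number of nonzero entries read is stochastically dominated by $\mathrm{Bin}(Tk,k/N)$. Given the entries read, $Y'$ is fixed and the other entries keep their independent symmetric laws. For $0<\alpha\le1$, it follows that
$$\mathbb Ee^{\alpha\langle\theta,Y'\rangle}\le\Big(1+\frac kN(e^\alpha-1)\Big)^{Tk}\Big(1+\frac kN(\cosh\alpha-1)\Big)^N\le\exp\Big(\frac{2\alpha Tk^2}N+\alpha^2k\Big).$$
The true output equals $Y'$ for one of the sequences. Take $\alpha=b/2$, and apply Markov's inequality and a union bound over the sequences. With (2), this gives
$$T\Big(\log(2N+1)+\frac{bk^2}N\Big)\ge\frac{b^2k}4-\log3.\tag{3}$$

Since $k^2/N\ge\log N$, we obtain $T=\Omega(N/k)$. For (b), set $\varepsilon_0=b/4$ and
$$k=\max\big\{\lceil4\varepsilon N/b\rceil,\ \lceil\sqrt{N\log N}\,\rceil\big\},$$
using only the second term for total variation. For (a), no entries are read, so the term $bk^2/N$ is absent from (3). Taking $k=N$ finishes the proof. ∎

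## C Proofs of Lemmas 1 and 2

We use Dobrushin's comparison argument. Let $\mu,\nu$ be positive distributions on two finite product sets with the same coordinates. Suppose that their single-site conditionals satisfy
$$d_{\rm TV}\big(\mu_i(\cdot\mid x),\nu_i(\cdot\mid x')\big)\le b_i+\sum_jC_{ij}\mathbf 1[x_j\ne x_j'].$$
Then there is a coupling whose disagreement probabilities satisfy
$$p_i\le b_i+\sum_jC_{ij}p_j.\tag{4}$$
To see this, run the two random-scan Gibbs samplers with the same sites and maximally coupled updates. Any stationary law of the pair couples $\mu$ and $\nu$. By stationarity, $p_i$ equals the expected total variation distance between the conditionals at $i$.

**Proof of Lemma 1.** Run an exact blocked Gibbs chain from $\pi$ alongside the approximate chain. At each block, couple the two *ideal* updates by (4), where $b_i$ accounts for disagreements outside the block. Then couple the approximate update optimally with its ideal counterpart.

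Consider one sweep. Let $p_i$ be the disagreement probability at its start. Let $\tilde p_i$ and $e_i$ be the disagreement probabilities in the two couplings just described, so that $\sum_ie_i\le\eta N$. After its update, position $i$ disagrees with probability at most $p_i'=\tilde p_i+e_i$.

Write $j\preceq i$ if the block of $j$ is visited no later than that of $i$. By (4),
$$p_i'\le e_i+\sum_{j\preceq i}C_{ij}p_j'+\sum_{j\not\preceq i}C_{ij}p_j.$$
Put $h_j=\sum_{i:\,j\preceq i}C_{ij}\le\rho$ and sum over $i$:
$$\sum_j(1-h_j)p_j'\le\eta N+\sum_j(\rho-h_j)p_j\le\eta N+\rho\sum_j(1-h_j)p_j.$$
Iterating and using $1-\rho\le1-h_j\le1$ proves the lemma. ∎

**Proof of Lemma 2.** Fix the words outside $B$, and let $\pi_B$ be the conditional distribution of the block. If the current words have law $\pi_B$, then the probability of $(v^0,v^1,z^0)$ is proportional to $e^{-F(z^0)}$. Thus,
$$\text{given the cube }(v^0,v^1),\text{ the vertex }z^0\text{ has law }\pi_F.\tag{5}$$
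In particular, the ideal move preserves $\pi_B$.

Next, apply ideal moves to two states $x,x'$ of the block, using the same candidates $y_i$. The results have laws proportional to $e^{-U}$ on $\prod_i\{x_i,y_i\}$ and on $\prod_i\{x_i',y_i\}$.

Where $x_i=x_i'$, we may take $b_i=0$ in (4). Elsewhere, both conditionals give $y_i$ probability at least $q$ by (A1), so we may take $b_i=1-q$. Summing (4) over $B$ shows that the expected Hamming distance shrinks by the factor
$$\frac{1-q}{1-\kappa/4}\le1-\frac q2.$$
After $t$ approximate moves, the $W$-distance to $\pi_B$ is therefore at most $(1-q/2)^tn+2\eta n/q$. This is $O(\eta n)$ for a suitable $t=O(\log\frac1\eta)$, and Lemma 1 applies. ∎

## D Proof of Theorem 2

### D.1 Properties of Probes

**Proof of Lemma 3.** For $\mu\in[0,1]^n$, draw the bits $z_i$ with means $\mu_i$, and define
$$H(\mu)=\mathbb EF(z),\qquad G(\mu)=\mathbb EF(y^1).$$
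Both functions are affine in each coordinate. We have $|\partial_iH-\theta_i|\le\kappa$ and $|G-H|\le\mathbb E\|y^1-z\|_1=n/(2m)$.

The coordinates of $y^1$ are independent, and $y_i^1$ is uniform on $[0,1]$ when $c_i=1$. By the fundamental theorem of calculus and the symmetry of the colors,
$$\partial_iG(\mu)=\Big(1-\frac1m\Big)\mathbb E\,D_iF(y^1)=\Big(1-\frac1m\Big)\mathbb E[\partial_iF(y^1)\mid c_i=1]=\Big(1-\frac1m\Big)\mathbb E_\mu g_i.$$
Integrating along $\mu_\tau=\frac12\mathbf 1+\tau\beta w$ gives
$$\Big(1-\frac1m\Big)\beta\,\mathbb E\langle w,g\rangle=G(\mu_1)-G(\mu_0).$$
The right side is within $n/m$ of $H(\mu_1)-H(\mu_0)$, which is within $\beta\kappa\|w\|_1$ of $\beta\langle w,\theta\rangle$. Divide by $\beta$ and use $|\langle w,g\rangle|\le n$. ∎

**Proof of Lemma 4.** Let $Q$ be the law of $Z$ when every steering vector is zero. It does not depend on $S$. A bit with mean $\frac12+t$ has relative entropy at most $4t^2$ from a fair bit. By the chain rule, and by convexity in $\tau$ and in the side information,
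$$\mathrm{KL}(P_{S,Z}\,\|\,P_S\otimes Q)\le4\beta^2\sum_r\mathbb E\|w_r\|^2.$$
For fixed $Z$, we have
$$\mathbb E_S\,e^{-\alpha\sum_{i\in S}\ell_i}=\prod_i\big(1-p(1-e^{-\alpha\ell_i})\big)\le\exp\Big(-p(1-e^{-\alpha})\sum_i\ell_i\Big).$$
Thus $f=p(1-e^{-\alpha})\sum_i\ell_i-\alpha\sum_{i\in S}\ell_i$ satisfies $\mathbb E_{P_S\otimes Q}\,e^f\le1$. The entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ completes the proof. ∎

Every probe output is a function of $Z$. We may therefore apply Lemma 4 to the errors of any fixed combination of probe outputs.

### D.2 The Recursion

Let $S_0=\{1,\dots,n\}$, and obtain $S_{j+1}$ by keeping each element of $S_j$ independently with probability $p$, down to some level $J$. At level $j$, we restrict $F$ to the face where the coordinates outside $S_j$ are zero. This preserves the hypotheses and the values $\theta_i$ for $i\in S_j$.

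Working upward, each level receives estimates $t\in[-1,1]^{S_{j+1}}$, which we call labels, and produces estimates on $S_j$. To analyze a single level, we condition on $S_j$, write $n$ for its size, and put $S=S_{j+1}$.

For parts (a) and (b), we choose $J$ so that $\mathbb E|S_J|\le1$. If $|S_J|$ is at most a threshold $M$, we compute its entries exactly with at most $M+1$ passes. Otherwise we return zeros. The expected number of wrong entries, and hence also the expected squared error, is at most
$$\mathbb E|S_J|^2/M\le2\,\mathbb E|S_J|/M.\tag{6}$$

### D.3 Part (a)

Set $p=1/2$, $J=\lceil\log_2N\rceil$, $M=1/\lambda$, and
$$R_0=\Big\lceil\frac{\log(1/\lambda)}\lambda\Big\rceil,\qquad R=(J+1)R_0,\qquad\beta=\frac1{J\sqrt{8R}},\qquad m=\Big\lceil\frac1{\lambda\beta}\Big\rceil.$$

**One level.** Start from $u_0=0\in\mathbb R^S$ and $h_0=0\in\mathbb R^n$. For $r=0,\dots,R-1$, probe with $w_r=u_r/2$, extended by zero outside $S$. Given the output $g_r$, set
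$$u_{r+1}=(1-\lambda)u_r+\lambda(g_r|_S-t),\qquad h_{r+1}=(1-\lambda)h_r+\lambda g_r.$$
Return $h=h_r$ for an independent uniform $r\in\{R_0,\dots,R-1\}$. By induction,
$$t+u_r=h_r|_S+(1-\lambda)^rt\in[-1,1]^S,\tag{7}$$
so the steering vectors are admissible.

Let $e=\theta|_S-t$ be the error of the labels. The update gives
$$\|u_{r+1}\|^2\le\|u_r\|^2+2\lambda\langle u_r,(g_r-\theta)|_S\rangle+2\lambda\langle u_r,e-u_r\rangle+4\lambda^2n.$$
Conditionally on the past, Lemma 3 bounds the mean of $2\langle u_r,(g_r-\theta)|_S\rangle$ by
$$2\kappa\|u_r\|_1+8\lambda n\le\tfrac12\|u_r\|^2+10\lambda n.$$
Moreover, $2\langle u_r,e-u_r\rangle=\|e\|^2-\|u_r\|^2-\|u_r-e\|^2$. Take expectations and sum over $r$. Since $u_0=0$, we obtain
$$\sum_{r<R}\mathbb E\Big[\tfrac12\|u_r\|^2+\|u_r-e\|^2\Big]\le R\Lambda,\qquad\Lambda=\mathbb E\|e\|^2+14\lambda n.\tag{8}$$

For $r\ge R_0$, (7) shows that corresponding entries of $(h_r-\theta)|_S$ and $u_r-e$ differ by at most $\lambda$. Both lie in $[-2,2]$, so their squares differ by at most $4\lambda$. Hence (8) yields
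$$\mathbb E\|(h-\theta)|_S\|^2\le\Big(1+\frac1J\Big)\Lambda+4\lambda n,\qquad4\beta^2\sum_r\mathbb E\|w_r\|^2\le2\beta^2R\Lambda=\frac{\Lambda}{4J^2}.$$
Apply Lemma 4 with $\ell_i=(h_i-\theta_i)^2/4$ and $\alpha=1/J$. Using $1-e^{-\alpha}\ge\alpha/(1+\alpha)$, we get
$$\mathbb E\|h-\theta\|^2\le2\Big(1+\frac1J\Big)\Big[\Big(1+\frac2J\Big)\Lambda+4\lambda n\Big]\le2\Big(1+\frac2J\Big)^2\big(\mathbb E\|e\|^2+18\lambda n\big).$$

**All levels.** Let $\eta_j$ be the expected squared error at level $j$, divided by $\mathbb E|S_j|$. Averaging the last display over $S_j$ gives
$$\eta_j\le(1+2/J)^2(\eta_{j+1}+36\lambda).$$
By (6), $\eta_J\le2\lambda$. Therefore $\eta_0\le\exp(4)(36J+2)\lambda$. The number of passes is at most $JRm+M+1=\tilde O(\lambda^{-5/2})$. ∎

### D.4 Parts (b) and (c)

**One level.** Let $m\ge2$ and $p$ be arbitrary. Set $\beta=1/2$, $\lambda=\gamma/72$ and $R=\lceil4\log m/(\lambda\gamma)\rceil$, and let $\varphi(s)=\log(1+e^s)$.

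For $i\in S$ and $\sigma\in\{+1,-1\}$, keep a score $s_{i\sigma}$, initially $-\log m$. In each of $R$ rounds, probe with
$$w_i=\varphi'(s_{i,+1})-\varphi'(s_{i,-1})$$
on $S$ and $w_i=0$ elsewhere. Then add
$$\Delta_{i\sigma}=\lambda\big(\sigma(g_i-t_i)-\gamma/4\big)$$
to each score. Let $h$ be the average of the $R$ probe outputs. Return $h$, rounded entrywise to $\gamma\mathbb Z\cap[-1,1]$.

Let $k$ be the expected number of wrong labels. We claim that, for a constant $C_\gamma\ge1$,
$$\mathbb E\,\#\{\text{wrong outputs}\}\le\frac{C_\gamma\log m}p\Big(k+\frac nm\Big).\tag{9}$$

Let $\Phi_r=\sum_{i,\sigma}\varphi(s_{i\sigma})$ and $V_r=\sum_{i,\sigma}\varphi'(s_{i\sigma})$ after $r$ rounds. Then $\Phi_0\le2n/m$ and $\|w_r\|^2\le V_r$. For $|\Delta|\le3\lambda\le1$,
$$\varphi(s+\Delta)-\varphi(s)=\log\big(1+\varphi'(s)(e^\Delta-1)\big)\le\varphi'(s)(\Delta+9\lambda^2).$$
Summing over $i$ and $\sigma$, and using $9\lambda=\gamma/8$, gives
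$$\Phi_{r+1}-\Phi_r\le\lambda\sum_{i\in S}w_{r,i}(g_{r,i}-t_i)-\frac{\lambda\gamma}8V_r.$$
By Lemma 3, the sum on the right has expectation at most $4n/m+2k$. Therefore
$$\mathbb E\Phi_R+\frac{\lambda\gamma}8\sum_{r<R}\mathbb E\|w_r\|^2\le\frac{2n}m+R\lambda\Big(\frac{4n}m+2k\Big).\tag{10}$$

Let $\ell_i=\mathbf 1[|h_i-\theta_i|\ge\gamma/2]$. If $i\in S$ has a correct label and $\ell_i=1$, then one of its final scores is at least $-\log m+\lambda R\gamma/4\ge0$. It then contributes at least $\log2$ to $\Phi_R$. Hence
$$\mathbb E\sum_{i\in S}\ell_i\le k+\mathbb E\Phi_R/\log2.$$
An output with $\ell_i=0$ is correct. Lemma 4 with $\alpha=1$, together with (10), now proves (9).

**Part (b).** Take $J=\lceil\sqrt{\log N}\rceil$, $p=N^{-1/J}$ and $D=2C_\gamma\log N$, and set
$$M=m=\big\lceil(J+2)D^J/(p\eta)\big\rceil=N^{o(1)}/\eta\le N^2.$$
Let $\eta_j$ be the expected number of errors at level $j$, divided by $\mathbb E|S_j|$. By (6) and (9),
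$$\eta_J\le\frac2m,\qquad\eta_j\le D\Big(\eta_{j+1}+\frac1{pm}\Big).$$
Thus $\eta_0\le(J+2)D^J/(pm)\le\eta$. The cost is $O(Jm\log m)=N^{o(1)}/\eta$.

**Part (c).** Take $p=1/2$, $J=\lceil\log_2(8N)\rceil$ and $m=\lceil\sqrt N\rceil$. The set $S_J$ is empty with probability at least $7/8$. If it is not, we return zeros.

Consider a level that is supplied with the true labels. By (9) and Markov's inequality, it makes at most $K=O(\sqrt N\log^2N)$ errors, except with probability $1/(16J)$. We remove these errors before moving to the next level.

Since $F$ is $0$-affine, one pass at the indicator vector of a set $T$, together with $F(0)$, gives $\sum_{i\in T}(\theta_i-\hat\theta_i)$. If a set contains an error, then this sum over a uniformly random subset of it is nonzero with probability at least $1/2$.

Search a balanced binary tree of the coordinates. Test each visited node with $O(\log N)$ random subsets, and visit its children only if some sum is nonzero. At each visited leaf, measure $\theta_i$ exactly. This visits $O(K\log N)$ nodes and corrects every error, except with probability $1/(16J)$. We stop if the search exceeds this budget.

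If $S_J$ is empty and no level fails on the true labels, then every level does receive the true labels and the output is $\theta$. This has probability at least $3/4$, and the run costs $\tilde O(\sqrt N)$ passes. A majority vote over $O(\log(2/\delta))$ independent runs finishes the proof. ∎

## E Proofs of Theorems 3 and 4

Throughout, we apply Theorem 2 to $F/L$, with grid $\gamma/L$ in the graded case, and multiply the estimate by $L$.

**Proof of Theorem 3.** Given the cube, $\hat\theta$ is independent of $z^0$. For each value of $\hat\theta$, steps 2 and 3 form a Metropolis–Hastings kernel for $\pi_F$. Statement (5) holds for every energy, so each move preserves $\pi$. Every choice of candidates can be drawn, proposed and accepted with positive probability. A sweep therefore has a strictly positive transition matrix, and GwC is faithful.

Now assume (A1), (A2) and grading. When $\hat\theta=\theta$, the proposal has law $\pi_F$ and is always accepted. Use Theorem 2(c) with failure probability $N^{-2}$. Lemma 2 then applies with $\eta=N^{-2}$, and gives total variation $O(1/N)\le1/4$ from every start.

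There are $O(1)$ blocks, so this run costs $\tilde O(\sqrt N)$ passes. Repeating it $\lceil\log_2(1/\delta)\rceil$ times gives total variation at most $\delta$ (Levin and Peres, 2017, §4.5). This proves (a).

For (b), use Theorem 2(b) with $\eta$ a small constant multiple of $\varepsilon$, and always accept. The proposal can be coupled with $\pi_F$ so that they differ only where $\hat\theta_i\ne\theta_i$. Lemma 2 gives the claim. ∎

**Proof of Theorem 4(a).** Apply Theorem 2(a) with $\lambda=\kappa^2$, and draw the vertex from the product law $\nu(z)\propto e^{-\langle\hat\theta,z\rangle}$.

Under $\pi_F$, the probability that $z_i=1$ given the earlier coordinates is an average of values $1/(1+e^{D_iF})$. It is therefore within $(\kappa+|\hat\theta_i-\theta_i|)/4$ of $\nu(z_i=1)$. Coupling the coordinates in order bounds the $W$-distance by
$$\tfrac14\big(\kappa n+\mathbb E\|\hat\theta-\theta\|_1\big)=O(\kappa n\sqrt{\log N}).$$
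Let $\kappa$ be a small constant multiple of $\varepsilon/\sqrt{\log N}$ and apply Lemma 2. There are $\tilde O(1/\kappa)$ cube moves, each costing $\tilde O(\kappa^{-5})$ passes. ∎

**Proof of Theorem 4(b).** Take $\kappa=N^{-1/8}$. We sample each cube to total variation $O(N^{-4})$ in three steps.

*Step 1: Estimate $\theta$.* Run Theorem 2(a) with $\lambda=\kappa^2$ an odd number $O(\log N)$ of times, and let $\hat\theta$ be the entrywise median. Call a run good if its squared error is at most ten times the bound on its expectation. With probability $1-N^{-4}$, at least three quarters of the runs are good.

In each coordinate, at least a quarter of the runs are then both good and at least as far from $\theta_i$ as the median. Summing over coordinates gives $\|\hat\theta-\theta\|^2=O(\kappa^2n\log N)$.

Define the residual $E(z)=F(z)-\langle\hat\theta,z\rangle$. Flipping coordinate $i$ of any vertex changes $E$ by at most $b_i=|\hat\theta_i-\theta_i|+\kappa\le3L$. Moreover, $\sum_ib_i^2\le\Gamma$ for a known bound $\Gamma=O(\kappa^2n\log N)$.

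*Step 2: Form groups.* Let $K=\exp((\log N)^{3/4})$. Assign the coordinates independently and uniformly to $\lceil K(\Gamma+1)\rceil\le N$ groups.

For a group $G$, the sum $v=\sum_{i\in G}b_i^2/(3L)^2$ has independent terms in $[0,1]$ and mean at most $1/K$. Hence $\mathbb EK^v\le\exp((K-1)\mathbb Ev)\le e$, and so $\Pr(v\ge6(\log N)^{1/4})\le eN^{-6}$. With probability $1-O(N^{-5})$, every group thus satisfies
$$\sum_{i\in G}b_i^2\le V:=54L^2(\log N)^{1/4}.$$

*Step 3: Resample the groups.* Fix the coordinates outside a group arbitrarily. The conditional law of the group is proportional to $\nu e^{-E}$, where $\nu$ is the product law defined by $\hat\theta$. We will use only differences of $E$, so we may assume that $\mathbb E_\nu E=0$.

The bounded differences inequality (McDiarmid, 1989) gives $\mathbb E_\nu e^{sE}\le e^{s^2V/8}$ for all real $s$. Hence each of the events $\{E>\Delta\}$ and $\{E<-\Delta\}$ has $\nu$-probability at most $e^{-2\Delta^2/V}$.

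Since $\mathbb E_\nu e^{-E}\ge1$, the Cauchy–Schwarz inequality shows that the conditional law gives $\{E<-\Delta\}$ mass at most $e^{V/4-\Delta^2/V}$. All these probabilities are at most $N^{-6}$ when $\Delta$ is a large constant multiple of $(\log N)^{5/8}$.

Draw a reference $z^*\sim\nu$. Then repeatedly draw $z\sim\nu$ and accept it with probability
$$\min\{1,\exp(E(z^*)-E(z)-2\Delta)\}.$$
If $|E(z^*)|\le\Delta$, the minimum truncates only on $\{E<-\Delta\}$, and each trial succeeds with probability at least $e^{-4\Delta}/2$. Thus $O(e^{4\Delta}\log N)=N^{o(1)}$ trials resample the group to total variation $O(N^{-6})$.

The distribution $\pi_F$ satisfies (A2) with row sums at most $\kappa$. By Lemma 1, $O(\log N)$ exact sweeps over the groups come within $N^{-4}$ of it. These sweeps contain $O(N\log N)$ group updates, so implementing them by rejection adds error $O(N^{-4})$.

*Total cost.* A cube of size $n$ costs $\tilde O(\kappa^{-5})+(\kappa^2n+1)N^{o(1)}$ passes. Lemma 2 with $\eta=O(N^{-4})$ gives total variation $O(N^{-3})\le1/N$, using $O(\log^2N)$ moves on each of $O(1/\kappa)$ blocks. The total number of passes is
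$$(\kappa^{-6}+\kappa^2N)\,N^{o(1)}=N^{3/4+o(1)}.\qquad∎$$
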